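\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cp}[1]{[\![#1]\!]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Had}{\text{\Large$\ast$}}

\title{Basins of Attraction and Global Superlinear Convergence\\ of Alternating Mahalanobis Distance Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating Mahalanobis distance minimization (AMDM) computes a CP decomposition at the same asymptotic cost per sweep as alternating least squares. Singh and Solomonik proved that for an order $N$ tensor whose factors all have full column rank, AMDM converges locally with order $\alpha^N$ per sweep, where $\alpha^{N-1}=\alpha^{N-2}+\cdots+1$. We strengthen this theorem and determine whether it holds globally. We first give an explicit radius of convergence, in terms of relative error, that is independent of the rank, the weights and the conditioning of the factors, and is optimal up to a factor of $1.28$. We show that convergence remains superlinear when the rank exceeds all but three of the mode lengths. We then prove that AMDM is not globally convergent. For every order and every tensor of sufficiently large rank with independent factor columns, an open set of initial guesses converges to wrong decompositions. Finally, we add one Cholesky factorization to each update. The corrected algorithm converges to the exact decomposition from almost every initial guess, with the same order $\alpha^N$ and the same asymptotic cost per sweep. It needs no incoherence assumption, overparameterization or restarts.
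\end{abstract}

\section{Introduction}

The CP decomposition (CPD) of rank $R$ writes an order $N$ tensor as a sum of outer products,
\[
\X=\cp{A^{(1)},\ldots,A^{(N)}}=\sum_{r=1}^R a^{(1)}_r\circ\cdots\circ a^{(N)}_r,\qquad A^{(n)}\in\R^{s_n\times R}.
\]
It is most often computed by alternating least squares (ALS)~\cite{KB}. Near a nondegenerate solution ALS converges linearly~\cite{U}, and explicit neighborhoods and rates are known for orthogonal and incoherent factors~\cite{HINW}.

A faster alternating method contracts the tensor with the pseudoinverses of the individual factors. This update appears in chemometrics as alternating trilinear decomposition~\cite{WSO}, in statistics as iterative concurrent orthogonalization~\cite{HZ}, and in the work of Singh and Solomonik as alternating Mahalanobis distance minimization (AMDM)~\cite{SS}. Let $\alpha=\alpha_N\in(1,2)$ be the positive root of $x^{N-1}=x^{N-2}+\cdots+1$. The main theorem of~\cite{SS} states that if all factors have full column rank, then AMDM converges with order $\alpha^N$ per sweep in some neighborhood of the solution. Han and Zhang~\cite{HZ} prove superlinear convergence from a warm start, with error bounds that involve the rank, the coherence of the factors and the ratios of the weights.

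Guarantees for alternating methods without a warm start need other assumptions. Sharan and Valiant~\cite{SV} analyze orthogonalized ALS for incoherent factors, with periodic rerandomization. Simultaneous power iterations have been analyzed for orthogonal factors after a spectral initialization~\cite{WL,HLY}. Arvanitakis, Srinivas and Vijayaraghavan~\cite{ASV} show that randomly initialized ALS fits an order 3 tensor of rank $R$ if it is given $O(R^2)$ columns. A CPD with independent factor columns can also be found directly from an eigenvalue problem~\cite{LRA}. Our subject is the behavior of the alternating iteration itself.

In this work, we ask from which initial guesses the order $\alpha^N$ is attained. We give a nearly optimal radius of convergence for AMDM, show that AMDM can fail on an open set, and correct the update so that it fails only on a set of measure zero.

\subsection{Alternating Optimization Methods}

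For an order 3 tensor with current factors $A,B,C$, AMDM replaces $A$ by
\[
\tilde A=X_{(1)}(C^{\dagger T}\odot B^{\dagger T}).
\]
The columns of $\tilde A$ are $R$ of the $R^2$ columns of $Y=X_{(1)}(C^{\dagger T}\otimes B^{\dagger T})$. The other columns form the residual in the Mahalanobis metric, and AMDM discards them. Our correction replaces $A$ by $\tilde AT$, where $T$ is upper triangular and $TT^T=(\tilde A^\dagger Y)(\tilde A^\dagger Y)^T$. Near a solution, $T$ differs from the identity by a term quadratic in the residual.

\subsection{Convergence Results}

Section~\ref{sec:amdm} treats AMDM without modification. Theorem~\ref{thm:basin} shows that it converges with order $\alpha^N$ whenever a scale-invariant relative error of the initial guess is below a number $r_N$. Here $r_3=0.786\ldots$, $r_N$ increases to $1$ with $N$, and no radius above $1$ is possible. In particular, it suffices that
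\[
\|\bar A^{(n)}-A^{(n)}\|_2\le\tfrac38\,\sigma_{\min}(A^{(n)})
\]
for each initial factor $\bar A^{(n)}$. The true factors may be normalized here, so the weights play no role.

Theorem~\ref{thm:rank} weakens the hypothesis on the rank. If $K\ge3$ modes have length at least $R$, the local order is at least $\alpha_K^K$. For any rank, convergence is at least linear if the factors have full rank and the CPD condition number is finite. Linear convergence for large ranks was observed numerically in~\cite{SS}.

Theorem~\ref{thm:spurious} shows that no theorem about AMDM can cover almost every initial guess. For every $N\ge3$, every $R\ge(6N-5)^4$, and every tensor whose factors have full column rank $R$, the algorithm has attracting stationary points that do not decompose the tensor. This includes tensors with orthonormal factors.

Section~\ref{sec:global} treats the corrected algorithm. Under exactly the hypothesis on the tensor made in~\cite{SS}, Theorem~\ref{thm:global} gives convergence to the exact CPD, with order $\alpha^N$, from almost every initial guess. All results concern exact tensors in exact arithmetic. The global theorem does not bound the number of sweeps before the asymptotic rate sets in.

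\subsection{Techniques and Their Sources}

In suitable coordinates, AMDM repeatedly inverts Hadamard products. Johnson and Shapiro~\cite{JS} proved convergence of the related iteration $U\mapsto U*U^{-T}$ for positive definite matrices and $H$-matrices, and both classes appear in our analysis. Our proof of linear convergence adapts the argument of Uschmajew~\cite{U} to a varying metric. The spurious stationary points are sparse weighing matrices, obtained by the familiar device of taking a quotient of a finite affine plane. Their stability follows from Weil's bounds on character sums.

The ground metrics of the corrected algorithm follow the alternating tensor scaling, or flip-flop, iteration~\cite{GH,BGOWW}. This plays the role that whitening has in~\cite{AGHKT}, while the triangular factor plays the role of the orthogonalization in~\cite{SV,WL}. Two further ingredients give the theorem. An inequality for Hadamard products shows that the metrics converge superlinearly from every nondegenerate start. A Remez inequality and a stable manifold argument then show that the columns converge almost surely, without rerandomization.

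\section{Background}

We fix notation and rewrite AMDM in a form that does not depend on the input tensor.

\subsection{Notation and Definitions}

We write $X_{(n)}$ for the mode-$n$ matricization of $\X$, and $*$, $\odot$, $\otimes$ for the Hadamard, Khatri--Rao and Kronecker products. The pseudoinverse of $A$ is $A^\dagger$, its diagonal part is $\diag(A)$, and its spectral radius is $\rho(A)$. The symbol $\preceq$ denotes the positive semidefinite order. Norms are Euclidean or operator norms unless stated otherwise.

Throughout, $N\ge3$ and $k=N-1$, so that $\alpha^t=\alpha^{t-1}+\cdots+\alpha^{t-k}$. We call a sequence \emph{fast} if it is $O(\theta^{\alpha^t})$ for some $\theta\in(0,1)$, and write $x_t\simeq y_t$ if $\|x_t-y_t\|$ is fast. Shifts, finite sums and tail sums of fast sequences are fast.

\subsection{AMDM for Exact CP Decomposition}

Except in Section~\ref{sec:rank}, we assume that
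\begin{equation}\label{eq:model}
\X=\cp{A^{(1)},\ldots,A^{(N)}},\qquad\text{each }A^{(n)}\in\R^{s_n\times R}\text{ has rank }R.
\end{equation}
The weights are absorbed into the factors. A sweep of AMDM performs, for $n=1,\ldots,N$,
\begin{equation}\label{eq:amdm}
\bar A^{(n)}\leftarrow X_{(n)}\bigodot_{m\ne n}\bar A^{(m)\dagger T}.
\end{equation}
Normalizing columns between updates does not change the tensors represented, so we omit it.

We number the updates $t=1,2,\ldots$. Update $t$ acts on mode $n(t)\equiv t\pmod N$ and produces the matrix $\bar A_t$. The initial guess consists of $\bar A_{1-k},\ldots,\bar A_0$, which belong to modes $2,\ldots,N$. Set
\[
A_t=A^{(n(t))},\qquad U_t=(\bar A_t^\dagger A_t)^T,\qquad H_t=U_{t-1}*\cdots*U_{t-k}.
\]
Since $X_{(n)}=A^{(n)}(\bigodot_{m\neq n}A^{(m)})^T$, the right-hand side of~\eqref{eq:amdm} equals $A_tH_t$. Moreover, if $\bar A_t=A_tB$ with $B$ invertible, then $U_t=B^{-T}$. Hence AMDM is the recurrence
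\begin{equation}\label{eq:rec}
\bar A_t=A_tH_t,\qquad U_t=(U_{t-1}*\cdots*U_{t-k})^{-T},
\end{equation}
as long as the matrices $H_t$ are invertible.

We say that an iteration \emph{converges to the exact CPD with order $\alpha^N$} if every $H_t$ is invertible and
\[
\bar A_t\simeq A_t\Lambda^{(n(t))}\Pi
\]
for a permutation matrix $\Pi$ and diagonal matrices with $\Lambda^{(1)}\cdots\Lambda^{(N)}=I$. After $\ell$ sweeps, the errors in the factors and the residual are then $O(\theta^{\alpha^{N\ell}})$. Thus order always means R-order.

\section{Description of the Corrected Algorithm}

Algorithm~\ref{alg} computes the AMDM update $\tilde A$ and multiplies it by a triangular matrix. The columns are not normalized, because their lengths are part of the metric.

\begin{algorithm}[ht]
\caption{AMDM with a triangular correction}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} tensor $\X$, initial factors $\bar A^{(n)}\in\R^{s_n\times R}$
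\While{not converged}
\For{$n=1,\ldots,N$}
\State $Y=X_{(n)}\bigotimes_{m\ne n}\bar A^{(m)\dagger T}$
\State $\tilde A=$ the columns of $Y$ with indices $(r,\ldots,r)$, $r=1,\ldots,R$
\State Factor $(\tilde A^\dagger Y)(\tilde A^\dagger Y)^T=TT^T$, with $T$ upper triangular with positive diagonal
\State $\bar A^{(n)}=\tilde AT$
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $Y_{\rm off}$ consist of the remaining columns of $Y$. If $\tilde A$ has full column rank, then
\[
TT^T=I+(\tilde A^\dagger Y_{\rm off})(\tilde A^\dagger Y_{\rm off})^T.
\]
So $T$ exists and is unique, and it is computed by a Cholesky factorization in reversed index order. At an exact CPD, $Y_{\rm off}=0$ and $T=I$.

\subsection{Cost Analysis}

The matrix $Y$ is formed by $N-1$ successive tensor-times-matrix products. Since $R\le s_m$ for all $m$, each of these costs at most $2R\prod_ms_m$ operations. The remaining steps cost $O(s_nR^N)$. For fixed $N$, a sweep on a dense tensor therefore costs $O(R\prod_ms_m)$, as for AMDM and ALS. If all mode lengths equal $s$, an update costs $2s^NR\,(1+O(R/s))$.

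\section{Convergence of AMDM for Exact Decomposition}\label{sec:amdm}

In this section we analyze the recurrence~\eqref{eq:rec}. The first lemma converts one-step error bounds into an order of convergence, and controls the column scalings.

\begin{lemma}\label{lem:fast}
(a) Suppose that $0\le e_t\to0$ and $e_t\le C(e_{t-1}\cdots e_{t-k}+\epsilon_t)$ for large $t$, where $\epsilon_t$ is fast. Then $e_t$ is fast.

(b) Suppose that invertible diagonal matrices satisfy $\Delta_t\Delta_{t-1}\cdots\Delta_{t-k}\simeq I$. Then $\Delta_t\simeq\Lambda^{(n(t))}$ for diagonal matrices with $\Lambda^{(1)}\cdots\Lambda^{(N)}=I$.
\end{lemma}

\begin{proof}
(a) Take $C\ge1$ and put $\hat e_t=2Ce_t$. As $k\ge2$, we have $\hat e_t\le\frac12\hat e_{t-1}\cdots\hat e_{t-k}+2C^2\epsilon_t$ for large $t$. Choose $\theta<1$ and $t_0$ so that this inequality and $4C^2\epsilon_t\le\theta^{\alpha^t}$ hold for $t\ge t_0$, and $\hat e_t<1$ for $t_0-k\le t<t_0$. After moving $\theta$ closer to $1$, we have $\hat e_t\le\theta^{\alpha^t}$ for these $k$ indices. Induction extends the bound to all later $t$.

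(b) Dividing consecutive products gives $\Delta_{t+N}\Delta_t^{-1}\simeq I$. Hence $\Delta_t$ converges along each residue class modulo $N$, with an error bounded by a multiple of a tail sum of a fast sequence. The product of the limits is $I$.
\end{proof}

Scaling the rows of $U_t$ corresponds to changing the weights of the tensor, and scaling its columns corresponds to rescaling the iterate. We use an error measure that ignores both. For a square matrix $U$ with nonzero diagonal entries, let $E(U)$ have zero diagonal and off-diagonal entries $|u_{ij}/u_{jj}|$. Define
\[
\mu_p(U)=\rho\big(E(U)^{*p}\big)^{1/p},
\]
where $E^{*p}$ is the entrywise power. For invertible diagonal $D,D'$, the matrices $E(DUD')$ and $E(U^T)^T$ are diagonally similar to $E(U)$. So $\mu_p$ is invariant under two-sided diagonal scaling and under transposition. It is at most the largest $p$-norm of a row of $E(U)$, and likewise for columns.

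\begin{lemma}\label{lem:step}
Suppose that $V_1,\ldots,V_k$ have nonzero diagonal entries and $g=\prod_i\mu_k(V_i)<1$. Then $H=V_1*\cdots*V_k$ is invertible, $H^{-T}$ has nonzero diagonal entries, and
\[
\mu_k(H^{-T})^k\le\frac{g^k}{1-g^k}.
\]
\end{lemma}

\begin{proof}
For a nonnegative matrix $E$, the number $\rho(E)$ is the infimum of those $c$ for which $Ev\le cv$ for some positive vector $v$. If $E(V_i)^{*k}v_i\le c_iv_i$ for each $i$, then by H\"older's inequality the entrywise geometric mean $v$ of the $v_i$ satisfies $E(H)v\le(c_1\cdots c_k)^{1/k}v$. (This is the classical log-convexity of the Perron root~\cite{Ki}.) Fix $\gamma\in(g,1)$. After a two-sided diagonal scaling, we may thus assume that $H=I-G$, where $G$ has zero diagonal and absolute row sums at most $\gamma$.

Now $H^{-1}=\sum_{l\ge0}G^l$ is a sum over walks. Splitting each walk from $i$ to $j\ne i$ at its first visit to $j$ gives
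\[
(H^{-1})_{ij}=\phi_{ij}\,(H^{-1})_{jj},
\]
where $\phi_{ij}$ is the total weight of the walks from $i$ that reach $j$ only at their last step. No column of $H^{-1}$ vanishes, so $(H^{-1})_{jj}\ne0$.

Consider the Markov chain that moves from $a$ to $b$ with probability $|G_{ab}|$ and otherwise stops. Then $|\phi_{ij}|$ is at most the probability that the chain started at $i$ visits $j$. The number $L$ of steps satisfies $\Pr(L\ge l)\le\gamma^l$. For any set $\mathcal J$ of $m$ indices different from $i$, it follows that
\[
\sum_{j\in\mathcal J}|\phi_{ij}|\le\mathbb E\min(m,L)\le\gamma+\cdots+\gamma^m.
\]
So $(|\phi_{ij}|)_{j\neq i}$ is weakly majorized by $(\gamma,\gamma^2,\ldots)$. Since $x^k$ is convex and increasing for $x\geq0$, we get $\sum_{j\ne i}|\phi_{ij}|^k\le\gamma^k/(1-\gamma^k)$. These are the row sums of $E(H^{-1})^{*k}$. Letting $\gamma\downarrow g$ proves the claim.
\end{proof}

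The bound in this lemma involves neither $R$ nor the tensor, and so neither does the resulting radius. Let $r_N$ be the positive root of $r^{k^2}+r^{k(k-1)}=1$. Then $r_3=0.786\ldots$, $r_4=0.910\ldots$, and $r_N$ increases to $1$.

\begin{theorem}\label{thm:basin}
Assume~\eqref{eq:model}. Suppose that for $1-k\le t\le0$, the matrix $U_t$ has nonzero diagonal entries and $\mu_k(U_t)\le r<r_N$. Then AMDM converges to the exact CPD with order $\alpha^N$, and for all $t\ge1$,
\[
\mu_k(U_t)^k\le\theta^{\alpha^t},\qquad\theta=r^k(1-r^{k^2})^{-1/(k-1)}<1.
\]
The hypothesis holds if each initial factor satisfies $\|\bar A^{(n)}-B^{(n)}\|_2\le\frac38\sigma_{\min}(B^{(n)})$, where $B^{(n)}$ is any invertible column rescaling of $A^{(n)}$.
\end{theorem}

\begin{proof}
Let $\nu_t=\mu_k(U_t)^k$ and $c=(1-r^{k^2})^{-1/(k-1)}\ge1$. The inequality $\theta<1$ is equivalent to $r<r_N$. We claim that $c\nu_t\le\min(\theta,\theta^{\alpha^t})$. This holds for $t\le0$. If it holds before time $t\geq1$, then $\prod_{i=1}^k\nu_{t-i}\le r^{k^2}$. By Lemma~\ref{lem:step}, $H_t$ is invertible and
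\[
c\nu_t\le c\cdot c^{k-1}\prod_{i=1}^k\nu_{t-i}\le\theta^{\alpha^{t-1}+\cdots+\alpha^{t-k}}=\theta^{\alpha^t}\le\theta.
\]

Next we pass from $\mu_k$ to individual entries. Put $\delta=1/(4R)$, and choose $t_0$ with $\nu_t<\delta^k$ for $t_0-k\le t<t_0$. For each of these $t$, take a positive $v$ with $E(U_t)^{*k}v\le\delta^kv$, and let $D_t$ be diagonal with entries $v_i^{-1/k}$. All entries of $E(D_tU_t)$ are then at most $\delta$. For $t\ge t_0$ define $D_t=(D_{t-1}\cdots D_{t-k})^{-1}$. This sequence has period $N$, and $D_tU_t$ satisfies the same recurrence as $U_t$.

Let $e_t$ be the largest entry of $E(D_tU_t)$, and suppose that $e_{t-1},\ldots,e_{t-k}\le\delta$. Up to column scaling, $D_tU_t=(I-G)^{-T}$, where the absolute row sums of $G$ are at most $g=Re_{t-1}\cdots e_{t-k}\le\frac14$. The entries of $(I-G)^{-1}-I$ are bounded by $g/(1-g)$, so
\[
e_t\le\frac{g}{1-2g}\le2R\,e_{t-1}\cdots e_{t-k}\le\tfrac12e_{t-1}.
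\]
By induction and Lemma~\ref{lem:fast}(a), $e_t$ is fast. Since $D_t$ is periodic, $E(U_t)\simeq0$ and hence $E(H_t)\simeq0$. With $\Delta_t=\diag(H_t)$, this means $H_t\Delta_t^{-1}\simeq I$, and so $U_t\Delta_t\simeq I$. Since $\Delta_t=\prod_i\diag(U_{t-i})$, we obtain $\Delta_t\cdots\Delta_{t-k}\simeq I$. Lemma~\ref{lem:fast}(b) now gives $\bar A_t\simeq A_t\Lambda^{(n(t))}$.

For the last assertion, drop the superscript $n$. We have $\sigma_{\min}(\bar A)\ge\frac58\sigma_{\min}(B)$, so $V=(\bar A^\dagger B)^T$ satisfies $\|V-I\|=\|\bar A^\dagger(B-\bar A)\|\le\frac35$. The angle between column $j$ of $V$ and the $j$th coordinate vector has sine at most $\frac35$, and thus tangent at most $\frac34$. The columns of $E(V)$ therefore have $2$-norm at most $\frac34$, and $\mu_k(V)\le\frac34<r_N$. Finally, $V$ differs from the corresponding $U_t$ only by a row scaling.
\end{proof}

The order cannot be increased, and the radius cannot exceed $1$. For $R=2$, the ratio $z(U)=u_{12}u_{21}/(u_{11}u_{22})$ is multiplicative under $*$ and unchanged by $U\mapsto U^{-T}$. Since $\mu_k=|z|^{1/2}$, we have exactly $\mu_k(U_t)=\prod_i\mu_k(U_{t-i})$. Initial values in $(0,1)$ give $-\log\mu_k(U_t)=\Theta(\alpha^t)$. Initial values equal to $1$ give $|z(U_t)|=1$ for as long as the recurrence is defined, whereas convergence to the true factors requires $|z(U_t)|\to0$ or $\infty$. Taking direct sums with an identity matrix extends both examples to every $R\ge2$.

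\subsection{Ranks Larger Than the Mode Lengths}\label{sec:rank}

This subsection and the next use a standard criterion for stability in the presence of a scaling symmetry.

\begin{lemma}\label{lem:attract}
Let $\Phi$ be smooth near $x_*$, and let $\mathcal M\ni x_*$ be a submanifold of fixed points of $\Phi$. Suppose that the map induced by $\Phi'(x_*)$ modulo the tangent space of $\mathcal M$ has spectral radius less than $1$. Then every orbit starting near $x_*$ converges at least linearly to a point of $\mathcal M$.
\end{lemma}

\begin{proof}
Choose coordinates $(v,w)$ with $\mathcal M=\{w=0\}$, and write $\Phi(v,w)=(v',w')$. In a suitable norm, $\partial w'/\partial w$ has norm at most $\gamma<1$ near $x_*$. Since $\Phi(v,0)=(v,0)$, we have $\|w'\|\le\gamma\|w\|$ and $\|v'-v\|\le C\|w\|$ there. An orbit that starts close enough to $x_*$ stays in this neighborhood and converges geometrically.
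\end{proof}

We recall how AMDM is defined for arbitrary rank in~\cite[Section 5]{SS}. Let $\hat A^{(m)}$ be $\bar A^{(m)}$ with normalized columns. Each update minimizes the residual over one factor, in the norm $\|x\|_M^2=x^TMx$ given by
\[
M=\bigotimes_m\big(\hat A^{(m)}\hat A^{(m)T}+I-\hat A^{(m)}\hat A^{(m)\dagger}\big)^{-1}.
\]
With the weights placed in mode $n$, the minimizer is
\begin{equation}\label{eq:general}
X_{(n)}\Big(\bigodot_{m\ne n}\hat A^{(m)\dagger T}\Big)Z^{-1},\qquad Z=\Had_{m\ne n}\hat A^{(m)\dagger}\hat A^{(m)}.
\end{equation}
Let $J$ be the Jacobian of the map from factors to tensors at the true factors. The CPD condition number of~\cite{BV} is finite exactly when $\ker J$ consists only of the infinitesimal column rescalings that preserve the tensor.

\begin{theorem}\label{thm:rank}
Let $\X=\cp{A^{(1)},\ldots,A^{(N)}}$, where each $A^{(n)}$ has rank $\min(s_n,R)$ and no zero column. Start AMDM sufficiently close to these factors.

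(a) If the condition number is finite, AMDM converges at least linearly to this decomposition, up to column scaling.

(b) If $K\ge3$ modes satisfy $s_n\ge R$, the normalized factors and the weights converge with order at least $\alpha_K^K$ per sweep.
\end{theorem}

\begin{proof}
(a) The factors have full rank, so $M$ is a smooth positive definite function of the list $x$ of factors near the solution. Let $J_n$ be the block of $J$ for mode $n$. It is injective, because no nonzero element of $\ker J$ is supported in one mode. The update $x\mapsto x'$ changes only block $n$, and is smoothly determined by
\[
J_n(x)^TM(x)\operatorname{vec}(\X-\cp{x'})=0.
\]
The residual vanishes at the solution, so differentiation there gives $J_n^TMJ\dot x'=0$. Thus the linearized update minimizes $\|J\dot x\|_M$ over block $n$, and decreases it strictly unless $\dot x'=\dot x$. If no update of a sweep changes $\dot x$, then $J^TMJ\dot x=0$. The linearized sweep is therefore a strict contraction modulo $\ker J$. The rescalings of the solution form a manifold of fixed points with tangent space $\ker J$, and Lemma~\ref{lem:attract} applies.

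(b) Normalize the true factors, and collect the weights in a positive diagonal matrix $D$. Call mode $m$ long if $s_m\ge R$, and let $\epsilon_m=\|\hat A^{(m)}-A^{(m)}\|$ be small. Then~\eqref{eq:general} equals
\[
A^{(n)}D\Big(\Had_{m\ne n}\hat A^{(m)\dagger}A^{(m)}\Big)^TZ^{-1}.
\]
Each projector $A^{(m)\dagger}A^{(m)}$ has a positive diagonal, because $A^{(m)}$ has no zero column. It equals $I$ if $m$ is long. So $Z$ is positive diagonal, and the Hadamard product in the display has diagonal entries bounded away from zero. Its off-diagonal entries are $O(\prod\epsilon_m)$, where the product runs over the long modes $m\ne n$. The new error $\epsilon_n$ obeys the same bound. The product has at least two terms, so all errors stay small and tend to zero. Counting only updates of long modes, we apply Lemma~\ref{lem:fast}(a) with $K$ in place of $N$. The errors in the other modes and in the weights are bounded by multiples of recent errors in the long modes.
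\end{proof}

\subsection{Convergence to Spurious Stationary Points}

We now construct attracting stationary points that do not decompose $\X$. They come from sparse orthogonal matrices with a common support. The Hadamard product removes perturbations outside the support to first order, and inversion leaves only a small part of any other perturbation on the support, apart from rescalings.

Let $q$ be the smallest power of $2$ with $q\ge(6k+1)^2$. Let $\Gamma$ be an additive subgroup of $\F_q$ of order $4$, with quotient map $\pi:\F_q\to\F_q/\Gamma$. Choose additive characters $\chi_1,\ldots,\chi_N:\F_q\to\{\pm1\}$ that are nontrivial on $\Gamma$ and have product $1$. To do so, take $\chi,\chi'$ with distinct nontrivial restrictions to $\Gamma$. For even $N$ use $N$ copies of $\chi$, and for odd $N$ use $\chi'$, $\chi\chi'$ and $N-2$ copies of $\chi$. Define matrices of size $q^2/4$, indexed by $\F_q\times\F_q/\Gamma$, by
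\[
W^{(n)}_{(x,u),(y,v)}=\begin{cases}\chi_n(xy)&\text{if }u+v=\pi(xy),\\0&\text{otherwise.}\end{cases}
\]
They have a common support $\mathcal S$, with $q$ positions in each row. Rows $(x,u)$ and $(x,u')$ with $u\neq u'$ have disjoint supports. For $x\ne x'$, the inner product of rows $(x,u)$ and $(x',u')$ is the sum of $\chi_n$ over a coset of $\Gamma$, which is zero. Hence
\begin{equation}\label{eq:W}
W^{(n)}W^{(n)T}=qI,\qquad\Had_{m\ne n}W^{(m)}=W^{(n)}.
\end{equation}
Let $\mathcal G\subset\R^{\mathcal S}$ consist of the arrays $\varepsilon_{ij}=a_i+b_j$. Its orthogonal complement consists of the arrays with zero row and column sums. Define symmetric operators on $\R^{\mathcal S}$ by
\[
(L_n\varepsilon)_{ij}=-\frac1q\sum_{(a,b)\in\mathcal S}W^{(n)}_{ij}W^{(n)}_{ib}W^{(n)}_{ab}W^{(n)}_{aj}\,\varepsilon_{ab}.
\]
By~\eqref{eq:W}, $L_n=-I$ on $\mathcal G$, so $L_n$ also preserves $\mathcal G^\perp$. The following estimate is proved in Appendix~\ref{app}.

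\begin{lemma}\label{lem:weil}
The restriction of $L_n$ to $\mathcal G^\perp$ has norm at most $(1+6\sqrt q)/q$.
\end{lemma}

\begin{theorem}\label{thm:spurious}
Assume~\eqref{eq:model} with $R\ge q^2/4$, which holds if $R\ge(6N-5)^4$. There is a nonempty open set of initial guesses from which AMDM converges to factors with $\cp{\bar A^{(1)},\ldots,\bar A^{(N)}}\ne\X$.
\end{theorem}

\begin{proof}
Put $U^{(n)}=q^{-1/N}W^{(n)}\oplus I$, where the identity has size $R-q^2/4$. By~\eqref{eq:W},
\[
\Had_{m\ne n}U^{(m)}=q^{-k/N}W^{(n)}\oplus I=(U^{(n)})^{-T}.
\]
So $U_t=U^{(n(t))}$ solves~\eqref{eq:rec}. The same is true of $D_nU^{(n)}D_n'$, for positive diagonal matrices with $\prod_nD_n=\prod_nD_n'=I$. We regard a sweep as a map on the matrices for modes $2,\ldots,N$. In these modes $D_n$ and $D_n'$ are arbitrary, and they parametrize a manifold $\mathcal M$ of fixed points.

We linearize~\eqref{eq:rec} at $U^{(n(t))}$. On $\mathcal S$, write the perturbation as $\dot U_t=U_t*\varepsilon_t$. Where the matrices $U^{(n)}$ vanish, the entry of $H_t$ is a product of $k\ge2$ zeros, so the entry of $\dot H_t$ is zero. Perturbations of the zero entries therefore do not affect later iterates. Perturbations of the diagonal of the identity block, and those with $\varepsilon_t\in\mathcal G$, are tangent to $\mathcal M$. On $\mathcal S$ we have $\dot H_t=H_t*\sum_i\varepsilon_{t-i}$, and $\dot U_t=-U_t\dot H_t^TU_t$ gives
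\[
\varepsilon_t=L_{n(t)}(\varepsilon_{t-1}+\cdots+\varepsilon_{t-k}).
\]
By Lemma~\ref{lem:weil}, the components in $\mathcal G^\perp$ satisfy
\[
\|\varepsilon_t^\perp\|\le\frac{k(1+6\sqrt q)}q\max_{1\le i\le k}\|\varepsilon^\perp_{t-i}\|.
\]
The constant is less than $1$ because $\sqrt q\ge6k+1$, so $\varepsilon_t^\perp\to0$. Modulo rescalings, $\dot U_t$ is a linear function of $\varepsilon^\perp_{t-1},\ldots,\varepsilon^\perp_{t-k}$ that depends only on $n(t)$. Thus the powers of the linearized sweep tend to zero modulo the tangent space of $\mathcal M$. By Lemma~\ref{lem:attract}, all nearby orbits converge to points of $\mathcal M$.

The initial guess $\bar A^{(n)}=A^{(n)}(U^{(n)})^{-T}$ realizes $U^{(n)}$, and $U_t$ depends continuously on $\bar A_t$ there. So an open set of initial guesses converges to such points.

Finally, multiply each mode by $A^{(n)\dagger}$. This takes $\X$ to the diagonal tensor with unit entries. It takes the limit to a tensor whose entry $(i,\ldots,i)$, for an index $i$ of the first block, is
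\[
\sum_j\prod_nq^{-k/N}W^{(n)}_{ij}=q^{1-k}\ne1.\qedhere
\]
\end{proof}

\section{Global Convergence of the Corrected Algorithm}\label{sec:global}

We now let $\bar A_t$ be the iterates of Algorithm~\ref{alg}, with $U_t$ and $H_t$ defined as before. Put $S_t=U_tU_t^T$. At update $t$,
\[
\tilde A=A_tH_t,\qquad YY^T=A_t(S_{t-1}*\cdots*S_{t-k})A_t^T.
\]
If $H_t$ is invertible, the triangular factor satisfies $(H_tT_t)(H_tT_t)^T=S_{t-1}*\cdots*S_{t-k}$, and $U_t=(H_tT_t)^{-T}$. Consequently
\begin{equation}\label{eq:S}
S_t=(S_{t-1}*\cdots*S_{t-k})^{-1},\qquad U_t=S_tH_tT_t.
\end{equation}
The matrix $S_t$ is the Gram matrix of the true columns in the current metric. It evolves independently of the rest of $U_t$, so we analyze it first.

\subsection{Convergence of the Ground Metric}

For a positive definite matrix $S$, let $\tau(S)$ be the infimum of those $a\geq0$ for which
\begin{equation}\label{eq:tau}
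(1-a)D\preceq S\preceq(1+a)D
\end{equation}
holds with some positive diagonal $D$. Taking $D$ scalar shows that $\tau(S)\le(\kappa-1)/(\kappa+1)<1$, where $\kappa$ is the condition number of $S$.

\begin{lemma}\label{lem:tau}
For positive definite $S$ and $S'$, we have $\tau(S^{-1})=\tau(S)$ and $\tau(S*S')\le\tau(S)\tau(S')$.
\end{lemma}

\begin{proof}
If~\eqref{eq:tau} holds with $a<1$, then it also holds for $S^{-1}$ with the diagonal matrix $D^{-1}/(1-a^2)$. This proves the first claim.

For the second, take $\tau(S)<a<1$ and $\tau(S')<b<1$. After diagonal congruences, $S=I+aP$ and $S'=I+bP'$ with $\|P\|,\|P'\|\le1$. Write $p=\diag(P)$ and $p'=\diag(P')$. The four matrices $(I\pm P)*(I\pm P')$ are positive semidefinite by the Schur product theorem. Convex combinations of these inequalities give
\[
-I-\beta(p+p')\preceq P*P'\preceq I+\gamma(p-p')\qquad\text{for all }\beta,\gamma\in[-1,1].
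\]
Choose $\beta=(a+b)/(1+ab)$ and $\gamma=(a-b)/(1-ab)$, and substitute into $S*S'=I+ap+bp'+ab\,P*P'$. The result is
\[
(1-ab)D\preceq S*S'\preceq(1+ab)D,\qquad D=I+\frac{a(1-b^2)p+b(1-a^2)p'}{1-a^2b^2}.
\]
Since $S*S'$ is positive definite, so is $D$. Hence $\tau(S*S')\le ab$.
\end{proof}

Suppose that the initial matrices $U_t$ are invertible, and define $S_t$ for all $t$ by~\eqref{eq:S}. With $\tau_0=\max_{t\le0}\tau(S_t)<1$, Lemma~\ref{lem:tau} and induction give
\begin{equation}\label{eq:metric}
\tau(S_t)\le\tau_0^{\alpha^t}.
\end{equation}
No smallness assumption is needed for this bound. Write
\[
D_t=\diag(S_t)^{1/2},\qquad C_t=D_t^{-1}S_tD_t^{-1},\qquad\Omega_t=D_tD_{t-1}\cdots D_{t-k}.
\]
If $S_t$ satisfies~\eqref{eq:tau} with $a<1$, so does its diagonal, and the spectrum of $C_t$ lies in $[\frac{1-a}{1+a},\frac{1+a}{1-a}]$. Thus $C_t\simeq I$. By~\eqref{eq:S}, $C_t^{-1}=\Omega_t(C_{t-1}*\cdots*C_{t-k})\Omega_t$. Comparing diagonals gives $\Omega_t^2=\diag(C_t^{-1})$, so $\Omega_t\simeq I$.

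We can now write $U_t=D_tC_t^{1/2}Q_t$ with $Q_t$ orthogonal. The second equation of~\eqref{eq:S} becomes
\begin{equation}\label{eq:Q}
Q_t=F_t(Q_{t-1},\ldots,Q_{t-k})\,T_t,\qquad
F_t(y_1,\ldots,y_k)=C_t^{1/2}\Omega_t\big(C_{t-1}^{1/2}y_1*\cdots*C_{t-k}^{1/2}y_k\big),
\end{equation}
where $F_t$ acts on matrices column by column. The matrix $F_t(Q_{t-1},\ldots,Q_{t-k})$ is invertible exactly when $H_t$ is, and then $Q_t$ is its Gram--Schmidt orthonormalization. As multilinear maps, $F_t\simeq F_\infty$, where $F_\infty(y_1,\ldots,y_k)=y_1*\cdots*y_k$.

\subsection{Convergence of a Single Column}

Each column of $Q_t$ follows a perturbed power iteration in the orthogonal complement of the previous columns. The early perturbations may be large. The next lemma shows that they almost never prevent convergence.

\begin{lemma}\label{lem:column}
Let $G_t:(\R^d)^k\to\R^d$, $t\ge1$, be multilinear maps with $G_t\simeq F_\infty$. Suppose that for each $t$ the polynomial $\det G_t(y_1,\ldots,y_{k-1},\cdot\,)$ is not identically zero. Define $p_t=G_t(p_{t-1},\ldots,p_{t-k})$. For almost every $(p_0,\ldots,p_{1-k})$, all $p_t$ are nonzero, and $p_t/\|p_t\|\simeq\sigma_te$ for a fixed coordinate vector $e$ and signs $\sigma_t$.
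\end{lemma}

\begin{proof}
We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}. If $\mathcal B\subset\R^m$ is a convex body, $\mathcal E\subset\mathcal B$ has positive measure, and $P$ is a real polynomial, then
\begin{equation}\label{eq:remez}
\sup_{\mathcal B}|P|\le\big(4m|\mathcal B|/|\mathcal E|\big)^{\deg P}\sup_{\mathcal E}|P|.
\end{equation}

\emph{Step 1: null sets.} Call $(p_{t-1},\ldots,p_{t-k})$ the state at time $t$. An update replaces $p_{t-k}$ by its image under a linear map that depends only on the retained vectors. This map is invertible outside a proper algebraic set. So for each $t$, the map from the initial state to the state at time $t$ restricts to a diffeomorphism between open sets with null complements. In particular, preimages of null sets are null, and almost every orbit has all $p_t\ne0$. We consider only such orbits.

\emph{Step 2: approximate monotonicity.} Put
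\[
y_t=p_t/\|p_t\|,\qquad f_t=\|G_t(y_{t-1},\ldots,y_{t-k})\|,\qquad\epsilon_t=\|G_t-F_\infty\|.
\]
The sum of the entries of $y_t*\cdots*y_{t-k}$ is within $\epsilon_t$ of $f_t$. It is also within $\epsilon_{t+1}$ of $f_{t+1}\langle y_{t+1},y_{t-k}\rangle$. Hence
\begin{equation}\label{eq:mono}
f_{t+1}\ge f_{t+1}\langle y_{t+1},y_{t-k}\rangle\ge f_t-\epsilon_t-\epsilon_{t+1}.
\end{equation}
As $f_t\le1+\epsilon_t$, the sequence has a limit $f$, and $f\ge f_t-2\sum_{l\ge t}\epsilon_l$ for all $t$. If $f=0$, then $f_t$ is fast.

\emph{Step 3: the limit $f$ is almost always positive.} By multilinearity, $\log\|p_t\|=\sum_{i=1}^k\log\|p_{t-i}\|+\log f_t$. Let $w_0=1$, $w_t=0$ for $t<0$, and $w_t=\sum_{i=1}^kw_{t-i}$ for $t>0$. Since $w_t=2^{t-1}$ for $1\le t\le k$, induction gives $\alpha^{t-1}\le w_t\le\alpha^t$ for $t\ge0$. Solving the recurrence,
\[
\log\|p_t\|=O(\alpha^t)+\sum_{l=1}^tw_{t-l}\log f_l.
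\]
If $f>0$, this is $O(\alpha^t)$, so $\|p_t\|^{1/\alpha^t}$ is bounded away from zero. If $f=0$, then $\log f_l\le-c\alpha^l$ for some $c>0$ and all large $l$. Each such $l$ contributes at most $-c\alpha^{t-1}$, so $\|p_t\|^{1/\alpha^t}\to0$.

Some orbit has $f>0$. Indeed, choose $t$ with $\epsilon_t+2\sum_{l\ge t}\epsilon_l<\frac12$. By Step 1, some orbit has $y_{t-1},\ldots,y_{t-k}$ so close to one coordinate vector that their Hadamard product has norm above $\frac12$. Step 2 gives $f>0$ for this orbit.

Suppose that $f=0$ on a set of positive measure. Take a ball $\mathcal B$ that meets this set in positive measure and contains an initial state with $f>0$. By Egorov's theorem, $\|p_t\|^{1/\alpha^t}\to0$ uniformly on some $\mathcal E\subset\mathcal B$ of positive measure. By induction, $\|p_t\|^2$ is a polynomial in the initial state of degree at most $2\alpha^{t+k-1}$. So~\eqref{eq:remez} gives
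\[
\sup_{\mathcal B}\|p_t\|^{1/\alpha^t}\le C\sup_{\mathcal E}\|p_t\|^{1/\alpha^t}\to0,
\]
with $C$ independent of $t$. This is a contradiction. From now on we assume $f>0$.

\emph{Step 4: the possible limits.} By~\eqref{eq:mono}, $\langle y_{t+1},y_{t-k}\rangle\to1$, that is, $y_{t+N}-y_t\to0$. Every limit point $(z_1,\ldots,z_N)$ of $(y_{t+1},\ldots,y_{t+N})$ therefore satisfies $fz_n=\Had_{m\ne n}z_m$. In each coordinate $b$ this gives $fz_{n,b}^2=\prod_mz_{m,b}$. So $|z_{n,b}|$ does not depend on $n$, and equals $0$ or $f^{1/(N-2)}$. The vectors $|y_t|$ of absolute values thus have finitely many limit points, and their successive differences tend to zero. They converge to a vector that is constant on a nonempty set $\mathcal I$ and zero elsewhere.

\emph{Step 5: almost always $|\mathcal I|=1$.} Fix $\mathcal I$ with $|\mathcal I|\ge2$, and fix $a\in\mathcal I$. Describe a unit vector $y$ by its signs on $\mathcal I$ and by the coordinates
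\[
\xi_b=\log|y_b/y_a|\quad(b\in\mathcal I\setminus\{a\}),\qquad\xi_b=y_b/|y_a|\quad(b\notin\mathcal I).
\]
The map $F_\infty$ multiplies the signs, adds the coordinates of the first kind, and multiplies those of the second kind. Let $\Xi_t$ collect the coordinates of $y_{t-1},\ldots,y_{t-k}$. For large $t$ and $\Xi_t$ in a small closed ball $\mathcal B$ about $0$, the signs evolve as under $F_\infty$, and
\[
\Xi_{t+1}=L\,\Xi_t+\eta_t(\Xi_t).
\]
Here $L$ is a fixed linear map, the derivative at $0$ of the update under $F_\infty$. It has the eigenvalue $\alpha$, since there is a coordinate of the first kind. The Lipschitz constant of $\eta_t$ is at most any given $\delta>0$ if $\mathcal B$ is small and $t$ is large.

Split the state space as $V^+\oplus V^-$, according to the eigenvalues of $L$ of modulus greater than $1$ and at most $1$. Choose norms on the two parts, and $\lambda_+>\lambda_->1$, so that $\|Lv\|\ge\lambda_+\|v\|$ on $V^+$ and $\|Lv\|\le\lambda_-\|v\|$ on $V^-$. Use the maximum of these norms, and take $2\delta<\lambda_+-\lambda_-$. Let $v$ be the difference of two states in $\mathcal B$ with the same signs. If $\|v^+\|\ge\|v^-\|$, this inequality persists after an update, and $\|v^+\|$ grows by a factor of at least $\lambda_+-\delta>1$.

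Fix a large time $t_0$ and the signs at that time. The states whose orbits remain in $\mathcal B$ from $t_0$ on form a closed set. By the growth estimate, this set meets each translate of $V^+$ in at most one point, so it is null by Fubini's theorem. An orbit with limit support $\mathcal I$ has $\Xi_t\to0$, and hence enters one of these countably many null sets. By Step 1, such orbits have measure zero.

\emph{Step 6: the rate.} If $\mathcal I=\{a\}$, then $e_t=\max_{b\ne a}|y_{t,b}|$ tends to zero, and $f_te_t\le e_{t-1}\cdots e_{t-k}+\epsilon_t$. Lemma~\ref{lem:fast}(a) shows that $e_t$ is fast.
\end{proof}

\subsection{Convergence of the Factors}

To apply Lemma~\ref{lem:column} to every column, we must check its determinant condition. Let $q_t^j$ be column $j$ of $Q_t$, and let $\mathcal V_t^j$ be the orthogonal complement of $q_t^1,\ldots,q_t^{j-1}$. Let $M_t^j:\mathcal V^j_{t-k}\to\mathcal V^j_t$ be the linear map $F_t(q^j_{t-1},\ldots,q^j_{t-k+1},\cdot\,)$ followed by orthogonal projection onto $\mathcal V^j_t$. By~\eqref{eq:Q}, $q_t^j$ is the normalization of $M_t^jq^j_{t-k}$.

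\begin{lemma}\label{lem:regular}
Fix positive definite $S_{1-k},\ldots,S_0$. For Haar-almost every $(Q_0,\ldots,Q_{1-k})\in\mathrm O(R)^k$, the recurrence~\eqref{eq:Q} is defined for all $t$ and every $M_t^j$ is invertible.
\end{lemma}

\begin{proof}
Fix $t$, and regard $Q_{t-1},\ldots,Q_{t-k}$ as variables. Let $\delta_j$ be the determinant of the matrix with columns
\[
F_t(q^l_{t-1},\ldots,q^l_{t-k})\quad(l<j),\qquad F_t(q^j_{t-1},\ldots,q^j_{t-k+1},q^l_{t-k})\quad(l\ge j).
\]
The update is defined when $\delta_R\ne0$. In that case $M_t^j$ is invertible when $\delta_j\ne0$.

To see that $\delta_j\not\equiv0$, choose each $Q_{t-i}$ so that $C_{t-i}^{1/2}Q_{t-i}$ is lower triangular. For $i<k$, rotate its last $R-j+1$ columns so that entries $j,\ldots,R$ of $C_{t-i}^{1/2}q^j_{t-i}$ are nonzero. This is possible because the trailing triangular block is invertible. The matrix defining $\delta_j$ is then $C_t^{1/2}\Omega_t$ times a lower triangular matrix with nonzero diagonal entries. Changing the sign of a column of some $Q_{t-i}$ changes at most the sign of $\delta_j$. So the analytic function $\delta_j$ is not identically zero on any connected component of $\mathrm O(R)^k$, and its zero set is null.

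Where all $\delta_j\neq0$, we claim that $(Q_{t-1},\ldots,Q_{t-k})\mapsto(Q_t,\ldots,Q_{t-k+1})$ is a local diffeomorphism. A nonzero tangent vector in the kernel of its derivative can vary only $Q_{t-k}$. Let $j$ be the first column with a nonzero variation $\dot q$. Then $\dot q$ lies in $\mathcal V^j_{t-k}$ and is orthogonal to $q^j_{t-k}$, while $\mathcal V_t^j$ does not vary to first order. Since $M_t^j$ is invertible, $M_t^j\dot q$ is not a multiple of $M_t^jq^j_{t-k}$. So $q_t^j$ has a nonzero variation, a contradiction.

Each update is thus defined almost everywhere and pulls null sets back to null sets. The lemma follows by taking a countable union over $t$.
\end{proof}

We can now prove the global result by induction on the columns.

\begin{theorem}\label{thm:global}
Let $N\ge3$ and $\X=\cp{A^{(1)},\ldots,A^{(N)}}$, where each $A^{(n)}\in\R^{s_n\times R}$ has rank $R$. For Lebesgue-almost every initial guess, Algorithm~\ref{alg} converges to the exact CPD with order $\alpha^N$ per sweep.
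\end{theorem}

\begin{proof}
It suffices to prove the statement almost surely for independent standard Gaussian initial factors. The initial matrices $U_t=A_t^T\bar A_t(\bar A_t^T\bar A_t)^{-1}$ are then almost surely invertible. Replacing $\bar A_t$ by $\bar A_tO_t$, with independent Haar orthogonal $O_t$, preserves the distribution. It leaves $S_t$ unchanged and replaces $Q_t$ by $Q_tO_t$. We may therefore fix the initial $S_t$, and with them all maps $F_t$, and take the initial $Q_t$ to be independent and Haar distributed.

We show by induction on $j$ that, almost surely, $q_t^j\simeq\pm e$ for some fixed coordinate vector $e$. The first $j-1$ columns of all $Q_t$ depend only on the first $j-1$ columns of the initial matrices. Condition on the latter. By the induction hypothesis, Lemma~\ref{lem:regular} and Fubini's theorem, we may assume that these $j-1$ columns converge as claimed, and that they have a completion for which all $M_t^j$ are invertible.

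Their limiting coordinate vectors are distinct, by orthogonality. Let $d=R-j+1$, and let $\iota:\R^d\to\R^R$ be the embedding onto the remaining coordinates. Choose linear isometries $\iota_t:\R^d\to\mathcal V_t^j$ with $\iota_t\simeq\iota$. For large $t$, these can be obtained by projecting the columns of $\iota$ onto $\mathcal V^j_t$ and orthonormalizing. Define
\[
G_t(y_1,\ldots,y_k)=\iota_t^TF_t(\iota_{t-1}y_1,\ldots,\iota_{t-k}y_k).
\]
Since $\iota$ commutes with Hadamard products, $G_t\simeq F_\infty$ on $\R^d$. The completion above shows that each $G_t$ satisfies the determinant condition of Lemma~\ref{lem:column}. The vectors $y_t=\iota_t^Tq_t^j$ are the normalized iterates of $G_t$. Their initial values are independent and uniform on the unit sphere. The conclusion of Lemma~\ref{lem:column} is invariant under positive rescaling of the initial vectors, so it holds almost surely. This completes the induction.

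We have shown that $Q_t\simeq\Theta_t\Pi$, for a permutation matrix $\Pi$ and diagonal sign matrices $\Theta_t$. By~\eqref{eq:Q}, $Q_t$ is the orthonormalization of $\Theta_{t-1}\cdots\Theta_{t-k}\Pi+o(1)$. Hence $\Theta_t\cdots\Theta_{t-k}=I$ for large $t$. As $\Omega_t\simeq I$, Lemma~\ref{lem:fast}(b) applies to $\Delta_t=D_t^{-1}\Theta_t$. In particular, $D_t^{-1}$ is bounded, and
\[
\bar A_t=A_tU_t^{-T}=A_tD_t^{-1}C_t^{-1/2}Q_t\simeq A_t\Delta_t\Pi\simeq A_t\Lambda^{(n(t))}\Pi.\qedhere
\]
\end{proof}

The usual device of merging modes extends the theorem to larger ranks. Suppose that the modes split into $K\ge3$ groups, and that the Khatri--Rao product of the factors in each group has rank $R$. On the reshaped order $K$ tensor, Algorithm~\ref{alg} converges from almost every initial guess with order $\alpha_K^K$. The limiting columns are rank-one tensors, from which the original factors can be read off. For generic factors with all mode lengths equal to $s$, this covers $R\le s^{\lfloor N/3\rfloor}$.

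\section{Conclusion}

AMDM converges with order $\alpha^N$ within a relative radius that does not depend on the tensor, and it remains superlinear when only three modes are as long as the rank. At large ranks it also has spurious attractors. A triangular correction removes them and gives the same order of convergence from almost every initial guess. We have not determined the smallest rank at which spurious attractors occur, nor the probability that a random guess converges to one. Bounding the length of the initial phase of the corrected algorithm, and studying it numerically on noisy tensors, are also left open.

\appendix
\section{Bounding the Linearization at the Spurious Points}\label{app}

We prove Lemma~\ref{lem:weil}. Fix a nontrivial additive character $\psi$ of $\F_q$. We use two cases of Weil's bounds, for which see~\cite[Theorem 5.45]{LN} and~\cite[Chapter II, Theorem 2G]{Sc}:
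\begin{equation}\label{eq:weil}
\Big|\sum_{\xi\ne0}\psi(a\xi+b/\xi)\Big|\le2\sqrt q,\qquad
\Big|\sum_{w}\omega\big((1+w)w^{q-2}\big)\psi(cw)\Big|\le2\sqrt q.
\end{equation}
Here $(a,b)\ne(0,0)$, $c\ne0$, and $\omega$ is a nontrivial multiplicative character with $\omega(0)=0$.

Label the position in $\mathcal S$ with row $(x,u)$ and column $(y,u+\pi(xy))$ by $(x,y,u)$. Take $(i,j)=(x,y,u)$ and $(a,b)=(x+\xi,y+\eta,u')$. The positions $(a,j)$ and $(i,b)$ both lie in $\mathcal S$ exactly when $u'=u+\pi(\xi y)$ and $\xi\eta\in\Gamma$. The product of the four entries of $W^{(n)}$ is then $\chi_n(\xi\eta)$. Thus
\[
(L_n\varepsilon)(x,y,u)=-\frac1q\sum_{\xi\eta\in\Gamma}\chi_n(\xi\eta)\,\varepsilon\big(x+\xi,\,y+\eta,\,u+\pi(\xi y)\big).
\]
The terms with $\xi=0$ form a row sum of $\varepsilon$, and those with $\eta=0$ form a column sum. The two sums share the term $\varepsilon(x,y,u)$. On $\mathcal G^\perp$ we therefore have
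\[
L_n=\frac1q\Big(I-\sum_{h\in\Gamma\setminus\{0\}}\chi_n(h)B_h\Big),\qquad
(B_h\varepsilon)(x,y,u)=\sum_{\xi\ne0}\varepsilon\big(x+\xi,\,y+h/\xi,\,u+\pi(\xi y)\big).
\]
There are three values of $h$, and the constants belong to $\mathcal G$. It suffices to show that $\|B_h\|\le2\sqrt q$ on the orthogonal complement of the constants.

The complex functions on $\mathcal S$ decompose orthogonally into the spaces of functions $\psi(\lambda x+\beta u)g(y)$. Here $\lambda\in\F_q$, and $\beta$ ranges over the elements with $\psi(\beta\Gamma)=\{1\}$. Each space is invariant under $B_h$, which acts by
\[
g(y)\mapsto\sum_{\xi\ne0}\psi\big(\xi(\lambda+\beta y)\big)\,g(y+h/\xi).
\]

If $\beta=0$, the functions $g(y)=\psi(\nu y)$ form an orthogonal eigenbasis, with eigenvalues $\sum_{\xi\ne0}\psi(\lambda\xi+\nu h/\xi)$. The first bound in~\eqref{eq:weil} applies unless $\lambda=\nu=0$, which is the constant function.

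If $\beta\ne0$, translate $y$ so that $\lambda=0$. Put $c=\beta h$, so that $c\neq0$ and $\psi(c)=1$. The image of $g$ has the value $\sum_{\eta\ne0}g(\eta)$ at $0$. At $y\ne0$, the substitution $w=\xi y/h$ shows that its value is
\[
\sum_{w\ne0}\psi(cw)\,g\big(y(1+w)/w\big).
\]
So each nontrivial multiplicative character is an eigenfunction, and its eigenvalue is the second sum in~\eqref{eq:weil}. The orthogonal complement of these characters is spanned by the normalized indicator functions of $\{0\}$ and $\F_q\setminus\{0\}$. In that basis the operator is
\[
\begin{pmatrix}0&\sqrt{q-1}\\ \sqrt{q-1}&-2\end{pmatrix},
\]
with eigenvalues $-1\pm\sqrt q$. Its norm is also at most $2\sqrt q$. \qed

\end{document}
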